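# Robust Offline Reinforcement Learning for Non-Markovian Decision Processes without Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample-efficient algorithms for general low-rank non-Markovian decision processes rely on two oracles: one fits the model, and the other plans over all histories. This paper shows how to remove both. First, we estimate any well-conditioned predictive state representation (PSR) from offline data in polynomial time, with an error certificate that is valid for every policy. No assumption on Hankel singular values is needed. Second, we prove that a PSR forgets its past exponentially fast whenever its next $m$ observations are informative under every policy. This requires no latent state, and it remains true when an adversary perturbs every transition within a radius that is independent of the horizon. For such processes, the two results give a robust offline RL algorithm that uses polynomially many trajectories, runs in quasi-polynomial time, and competes with every policy covered by the data. The guarantee avoids the worst-case likelihood ratio of earlier work, which can be exponential in the horizon.

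***Keywords—*** Robust RL, Offline RL, Predictive State Representations, Computational Complexity

## 1 Introduction

An agent trained on logged data is often deployed in an environment that differs from the logged one, and its observations are rarely Markovian. Huang, Liang and Yang (2024) formulated robust offline reinforcement learning (RL) for this situation. They proved sample complexity bounds when the nominal model is a well-conditioned PSR, a class that contains many of the partially observable MDPs (POMDPs) known to be statistically learnable.

Three obstacles separate their result from an efficient algorithm. (i) It computes a maximum likelihood estimate (MLE) over a nonconvex model class, and no polynomial-time method for this is known. (ii) It solves a robust planning problem over exponentially many histories. (iii) When each transition may be perturbed, its bound contains the largest likelihood ratio $C_B$ between a perturbed model and the nominal one. For fair coin flips and any fixed positive radius, $C_B$ is already exponential in the horizon. The first two obstacles also arise in PSR learning without robustness. This leads to the following question.

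*Q: Can robust non-Markovian decision processes be learned from **polynomially many offline trajectories**, under **single-policy coverage**, by an efficient algorithm that **calls no oracle**?*

**Our contributions.** We answer this question through three results.

- **Polynomial-time estimation (Theorem 4.1).** For every well-conditioned PSR with known tests, we replace MLE by polynomially many least-squares problems. The output is a simulator with a certificate that bounds its error under every policy. The certificate is small for every covered policy.

- **Forgetting without latent states (Theorem 5.2).** Suppose the next $m$ steps always reveal an $\alpha$ fraction of the remaining difference between two predictive states. Then the predictive state is determined, with high probability, by a window of length $m\alpha^{-2}$ times a logarithm. This holds under adversarial perturbations of $\chi^2$ radius up to a constant times $\alpha^2/m$. Golowich, Moitra and Rohatgi (2022a) asked whether their quasi-polynomial planning guarantee has multi-step and overcomplete analogues. Our theorem gives both.

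- **Oracle-free robust offline RL (Theorem 5.3).** For these processes, we find a near-optimal robust policy with polynomially many samples and in quasi-polynomial time, with no dependence on $C_B$. The time is polynomial when $m$, $\alpha$ and the alphabet sizes are fixed.

The degrees of our polynomials are large, and we do not recover the $1/\epsilon^2$ sample rate of MLE.

## 2 Related Work

**Robust RL.** Robust MDPs go back to Iyengar (2005) and Nilim and El Ghaoui (2005). Blanchet et al. (2023) and Shi and Chi (2024) study offline learning when the data cover one policy under all perturbed models, and we adopt this kind of coverage. Osogami (2015) studies planning in robust POMDPs with a known model. The closest work is Huang et al. (2024), whose uncertainty sets and structural assumption we use.

**Learning PSRs.** PSRs were introduced by Littman et al. (2001). The general sample complexity results of Zhan et al. (2023), Liu et al. (2023), Chen et al. (2023) and Huang et al. (2023) optimize or sample over the whole model class. Spectral and instrumental-variable methods are fast (Boots et al., 2011; Hsu et al., 2012; Hefny et al., 2015), but they also need known features of the history that give well-conditioned moment matrices. We use the same kind of moments and construct the history features algorithmically. Some conditioning assumption is needed, since hidden Markov models can encode noisy parity (Mossel and Roch, 2005).

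Low-rank sequence models can be learned efficiently with conditional or logit queries (Mahajan et al., 2023; Liu and Moitra, 2025; Golowich, Liu and Shetty, 2025). From the last paper we borrow the idea of solving one convex program along the entire sequence and measuring progress by an elliptical potential. Offline data permit no such queries, and our main task is to make progress without them.

**Planning with short memory.** Golowich et al. (2022a,b) proved belief contraction for one-step observable POMDPs, and obtained planning and online learning with quasi-polynomial time and samples. Dobson et al. (2026) study other conditions on the emission channel. These works are formulated in terms of distributions over latent states, which a PSR does not provide. Our proof uses a martingale argument in the style of Burkholder's (1966) weak-type inequality for the square function. Our window filter is a form of moving-horizon estimation (Rao et al., 2003).

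## 3 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. The first coordinate of $x$ is $[x]_1$, and $e_1$ is the first basis vector. For a vector $q$, let $\mathrm{proj}(q)=q_+/\|q_+\|_1$, or the uniform distribution if $q_+=0$. This is a distribution nearest to $q$ in $\ell_1$, because every distribution $p$ satisfies $\|p-q\|_1=\|q_-\|_1+\|p-q_+\|_1$.

### 3.1 Non-Markovian Decision Processes

There are $A$ actions, $O$ observations and $H$ steps. At step $h$ the agent chooses $a_h$ and then observes $o_h\sim\mathcal T^\theta(\cdot|\tau_{h-1},a_h)$, where $\tau_h=(a_1,o_1,\dots,a_h,o_h)$. For a model $\theta$ and a history-dependent policy $\pi$, put
$$\mathcal P^\theta(\tau_h)=\prod_{j\le h}\mathcal T^\theta(o_j|\tau_{j-1},a_j),\qquad \pi(\tau_h)=\prod_{j\le h}\pi(a_j|\tau_{j-1}).$$
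The trajectory law is $\mathbb D_\theta^\pi=\pi\,\mathcal P^\theta$, with expectation $\mathbb E_\theta^\pi$. We omit $\theta$ when it is the nominal model $\theta^*$.

The dataset consists of independent trajectories from $\mathbb D^\rho$. The behavior policy $\rho$ is known, and its action probabilities are computable in polynomial time.

### 3.2 Robust RL

Let $\mathcal B(P)=\{Q:\mathtt D(Q,P)\le\xi\}$, where $\mathtt D$ is the $\chi^2$ divergence, the KL divergence or the total variation (TV) distance. The $\mathcal T$-type uncertainty set of Huang et al. (2024) is
$$B(\theta^*)=\{\theta:\ \mathcal T^\theta(\cdot|\tau,a)\in\mathcal B(\mathcal T(\cdot|\tau,a))\ \text{ for all }\tau,a\}.$$
For a known reward $R(\tau_H)\in[0,1]$, the robust value is $V^\pi_{B(\theta^*)}=\min_{\theta\in B(\theta^*)}\mathbb E_\theta^\pi R$. We write $C_B=\max_{\theta\in B(\theta^*),\tau}\mathcal P^\theta(\tau)/\mathcal P(\tau)$.

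For KL and TV, Section 5 assumes that all nominal transition probabilities are at least a known $\mu>0$. For $\chi^2$ we make no such assumption and set $\mu=1/(1+\xi)$. Define
$$\bar\xi=\xi\ \ (\chi^2),\qquad \bar\xi=2\xi/\mu\ \ (\mathrm{KL}),\qquad \bar\xi=4\xi^2/\mu\ \ (\mathrm{TV}).$$
In each case, every perturbed transition has $\chi^2$ divergence at most $\bar\xi$ from the nominal one. For KL this follows from Pinsker's inequality.

### 3.3 Low-rank Non-Markovian Decision Processes

A *test* at step $h$ is a sequence of subsequent actions together with an efficiently decidable event about the resulting observations. The agent knows $d$ tests at each step. The first is the empty test, which always succeeds. At $h=0$ and $h=H$, the other tests never succeed.

The *predictive state* $x_h=x(\tau_h)\in[0,1]^d$ lists the success probabilities of the tests after $\tau_h$ under the nominal model. Thus $[x_h]_1=1$ and $x_0=e_1$. Let $\psi(\tau_h)=\mathcal P(\tau_h)x(\tau_h)$, which is zero when $\mathcal P(\tau_h)=0$.

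Real weights $c$ on the histories of length $h$ define a *signed future* $\nu_c(\omega)=\sum_{\tau_h}c(\tau_h)\mathcal P(\tau_h,\omega)$, where $\omega$ is a continuation. Its mass is $\sum_{\tau_h} c(\tau_h)\mathcal P(\tau_h)$. Its norm is
$$\|\nu_c\|_*=\max_\pi\sum_{|\omega|=H-h}\pi(\omega)|\nu_c(\omega)|,$$
where $\pi$ ranges over policies for the remaining steps.

**Assumption 3.1 (Well-conditioned PSR).** There is $\gamma\in(0,1]$ such that $\|\nu_c\|_*\le\gamma^{-1}\|\sum_{\tau_h}c(\tau_h)\psi(\tau_h)\|_1$ for all $h$ and $c$.

**Assumption 3.2 (Tests appear in the data).** After every history, and along every observation sequence, $\rho$ plays the actions of each test with probability at least $\iota$.

Histories in Huang et al. (2024) end with an action. Prefixing each of their core tests with every action turns their well-conditioning assumption into Assumption 3.1, with the same $\gamma$. These prefixed action sequences are also used for exploration by Huang et al. (2023).

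Lemma A.1 gives matrices $M_h(a,o)$ with $\psi(\tau_h)=M_h(a_h,o_h)\psi(\tau_{h-1})$. Along a trajectory we abbreviate
$$M_h=M_h(a_h,o_h),\qquad M_{t:s+1}=M_t\cdots M_{s+1},\qquad p_{s,t}=\mathcal P(\tau_t)/\mathcal P(\tau_s).$$
An empty product is the identity. Throughout, $\Lambda=d^2/\gamma$, $D=8d\Lambda^2$, and $\epsilon,\delta\in(0,1)$.

## 4 Model Estimation in Polynomial Time

### 4.1 Algorithm Design

Set
$$n=d(O+1),\qquad K_0=10\Lambda^2H^2O,\qquad \lambda=\frac{\epsilon^8}{2HAnK_0^9}.$$
Let $k_0=O(n\log(n/\lambda))$ be the least positive integer $k$ with $2^k>(1+6dk/\lambda^2)^n$.

**Observable moments.** Write $v\in\mathbb R^n$ in blocks as $v=(v^{\rm in},(v^o)_o)$. The unknown dynamics are described by the maps
$$\Gamma_{h,a}x=\big(x,(M_h(a,o)x)_o\big).$$
Let $Z_h\in[0,1/\iota]^d$ record which tests at step $h$ were played and succeeded, divided by the product of the corresponding action probabilities. Then $\mathbb E^\rho[Z_h|\tau_h]=x_h$. Hence the statistic
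$$Y_{h,a}=\big(\rho(a|\tau_{h-1})Z_{h-1},\ (\mathbf 1\{a_h=a,o_h=o\}Z_h)_o\big)$$
satisfies
$$\mathbb E^\rho[Y_{h,a}|\tau_{h-1}]=\rho(a|\tau_{h-1})\,\Gamma_{h,a}x_{h-1}.\tag{1}$$
Averaging $Y_{h,a}$ against any function of $\tau_{h-1}$ therefore gives a vector in the range of $\Gamma_{h,a}$. We accumulate such vectors in a matrix $U_{h,a}\succeq\lambda^2I$ and define
$$|v|_{h,a}=\lambda\|U_{h,a}^{-1/2}v\|\le\|v\|.$$
This norm is small when the stored moments support $v$ as a valid transition.

**Prediction by least squares.** The matrices $U_{h,a}$ define a model $\hat\theta$, with probabilities $\hat{\mathcal T}$ and $\hat{\mathcal P}$, by recursion on $t$. Given $(\tau_{t-1},a_t)$, solve
$$b(\tau_{t-1},a_t)^2=\min\Big\{\sum_{s\le t}|v_s|^2_{s,a_s}:\ v_1^{\rm in}=e_1,\ \ v_{s+1}^{\rm in}=\frac{v_s^{o_s}}{\hat{\mathcal T}(o_s|\tau_{s-1},a_s)}\ \ (s<t)\Big\}.\tag{2}$$
Let $\hat v$ be the minimizer and $q(o)=[\hat v_t^o]_1$. Define $\hat{\mathcal T}(\cdot|\tau_{t-1},a_t)$ by rounding $\mathrm{proj}(q)$, with $\ell_1$ error at most $\lambda$, to a strictly positive distribution whose entries have $O(\log(O/\lambda))$ bits.

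Each new step re-solves (2) from the beginning. As a result, errors propagate through the true operators, which are stable.

**History features from spliced trajectories.** For a full path ($t=H$), define
$$f_s=\lambda U_{s,a_s}^{-1/2}\hat v_s/b,\qquad\text{so that }\|f_s\|\le1.$$
Given a logged trajectory and a pair $(h,a)$, keep the real prefix $\tau_{h-1}$, append $a$, and complete the path by simulating $\hat\theta$ and $\rho$. Put
$$X_{h,a}=\mathbb E[Y_{h,a}f_h^\top],$$
where $Y_{h,a}$ comes from the logged trajectory and $f_h$ from the spliced one.

> **Algorithm 1: Certified estimation**
> 1. Set $U_{h,a}=\lambda^2I$ for all $h,a$.
> 2. Compute empirical means $\hat X_{h,a}$ from a fresh batch of $O\big(n^2k_0^2(\iota\lambda)^{-2}\log(nHAk_0/\delta)\big)$ trajectories.
> 3. If $\|U_{h,a}^{-1/2}\hat X_{h,a}\|_F\ge1$ for some $(h,a)$, add $\hat X_{h,a}\hat X_{h,a}^\top$ to $U_{h,a}$ and return to step 2. Use at most $HAk_0$ batches.
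> 4. Output the matrices $U_{h,a}$.

### 4.2 Theoretical Guarantee

**Concentrability coefficient.** We use a state-action version of the type-I coefficient of Huang et al. (2024). Let $C_\theta(\pi)$ be the least $C$ such that, for all $h$ and $a$,
$$\mathbb E_\theta^\pi\big[\mathbf 1\{a_h=a\}x_{h-1}x_{h-1}^\top\big]\preceq C\,\mathbb E^\rho\big[\mathbf 1\{a_h=a\}x_{h-1}x_{h-1}^\top\big].$$
Comparing the first diagonal entries and summing over $a$ shows that $C_\theta(\pi)\ge1$. Put
$$C(\pi)=C_{\theta^*}(\pi),\qquad C_{\rm rob}(\pi)=\sup_{\theta\in B(\theta^*)}C_\theta(\pi).$$
If the matrices on the right have eigenvalues at least $\sigma$ on the span of the predictive states, both coefficients are at most $d/\sigma$, however large $C_B$ is.

**Certificate.** Let $\mathrm{cert}(\pi)=\mathbb D_{\hat\theta}^\pi\big(b(\tau_{H-1},a_H)>\epsilon/K_0\big)$. It can be estimated by simulation alone.

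**Theorem 4.1.** *Under Assumptions 3.1 and 3.2, Algorithm 1 uses $\mathrm{poly}(d,O,A,H,1/\gamma,1/\iota,1/\epsilon,\log(1/\delta))$ samples and time. With probability at least $1-\delta$, the following hold.*

*(i) For every policy $\pi$,*
$$\|\mathbb D_{\hat\theta}^\pi-\mathbb D^\pi\|_1\le\epsilon+2\,\mathrm{cert}(\pi),\qquad \mathrm{cert}(\pi)\le\epsilon\sqrt{C(\pi)}.$$

*(ii) From the output one can compute, in polynomial time, matrices $\hat M_h(a,o)$ and $F_{h,a}$ such that for all $h,a,o$ and $x\in\mathbb R^d$,*
$$\|(\hat M_h(a,o)-M_h(a,o))x\|\le\|F_{h,a}x\|_\infty,\qquad \|F_{h,a}\|\le D,\qquad \mathbb E^\rho\|F_{h,a_h}x_{h-1}\|^2\le\epsilon^2.$$

*Proof sketch.* The true predictive states, suitably scaled, are feasible in (2). Orthogonality of the minimizer then expresses the model's expected cost $b$ exactly in terms of the moments $X_{h,a}$. So either this cost is small, or some $\det U_{h,a}$ doubles, and the latter can happen only polynomially often. Assumption 3.1 converts small cost into small error. The full proof is in Appendix B.

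Part (i) removes the MLE oracle for any robust criterion that has a simulation lemma of the form used by Huang et al. (2024). Ordinary offline RL is the case $c=1$.

**Corollary 4.2.** *Suppose an uncertainty set satisfies $|V^\pi_{B(\theta)}-V^\pi_{B(\theta^*)}|\le c\|\mathbb D^\pi_\theta-\mathbb D^\pi\|_1$ for all $\theta,\pi$. Let $\hat\pi$ maximize $V^\pi_{B(\hat\theta)}-2c\,\mathrm{cert}(\pi)$. On the event of Theorem 4.1, every $\pi$ satisfies $V^\pi_{B(\theta^*)}-V^{\hat\pi}_{B(\theta^*)}\le6c\epsilon\sqrt{C(\pi)}$.*

*Proof.* Apply part (i) to $\pi$ and $\hat\pi$, and use the optimality of $\hat\pi$. The gap is at most $2c\epsilon+4c\,\mathrm{cert}(\pi)$. ∎

## 5 Robust Offline RL without a Planning Oracle

Assumption 3.1 alone does not make planning tractable. Add to any POMDP an action that displays the hidden state and forfeits all later reward. The result is $1$-well-conditioned and has the same optimal value, so planning remains PSPACE-hard (Papadimitriou and Tsitsiklis, 1987). We therefore require information to arrive under every policy.

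**Assumption 5.1 ($(m,\alpha)$-observability).** There is $\alpha\in(0,1]$ such that, for every $h\le H-m$, every signed future $\nu$ at step $h$ with mass zero, and every policy $\pi$,
$$\sum_{|\omega|=m}\pi(\omega)|\nu(\omega)|\ \ge\ \alpha\sum_{|\omega|=m}\pi(\omega)\|\nu(\omega,\cdot)\|_*.$$

This covers the following classes.

- **Observable POMDPs.** The $\alpha$-observable POMDPs of Golowich et al. (2022a) satisfy it with $m=1$. Indeed, the sum on the right is at most the expected $\ell_1$ norm of the signed belief after the next transition.
- **Multi-step observable POMDPs.** The same argument applies if, under every policy, the next $m$ steps preserve $\ell_1$ distances between beliefs up to a factor $\alpha$. Such POMDPs can have many more states than observations.
- **Decodable POMDPs.** The $m$-step decodable POMDPs of Efroni et al. (2022) satisfy it with $\alpha=1$, because $\omega$ determines the state.
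- **Well-conditioned PSRs with action noise.** Suppose the tests are distinct action-observation sequences of length at most $m$. Suppose also that each action is replaced by a uniform one with probability $p$, and the executed action is observed. Every action sequence of length $m$ then has weight at least $(p/A)^m$, which gives $\alpha=\gamma(p/A)^m/m$.

In this section the reward is additive: $R=\sum_hR_h(a_h,o_h)$ with $R_h\in[0,1/H]$.

### 5.1 Algorithm Design

Set
$$\ell=m\lceil2^{40}/\alpha^2\rceil,\quad K=\Big\lceil\frac{200H^2OD}{\epsilon\mu}\Big\rceil^4,\quad L=\ell\lceil3\log_2K\rceil,\quad \eta=K^{-5},\quad \kappa=K^{-10}.$$

**Window filter.** The window $w_t$ consists of steps $s+1,\dots,t$, where $s=\max(0,t-L)$. We estimate $x_t$ from the starting vector that makes this window most likely. With $\hat M_j=\hat M_j(a_j,o_j)$, maximize $[\phi_t]_1$ over $\phi_s,\dots,\phi_t$ subject to $\phi_s\in[0,1]^d$ and, for $s<j\le t$,
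$$\|F_{j,a_j}\phi_{j-1}\|_\infty\le\kappa[\phi_{j-1}]_1,\qquad \|\phi_j-\hat M_j\phi_{j-1}\|_\infty\le\kappa[\phi_{j-1}]_1.\tag{3}$$
This linear program is feasible and bounded. Set $\hat x(w_t)=\phi_t/[\phi_t]_1$ if $t\ge1$ and the optimum is positive. Otherwise set $\hat x(w_t)=e_1$.

**Consistency checks.** For a window $w$ at step $h-1$ and an action $a$, let
$$q(o)=[\hat M_h(a,o)\hat x(w)]_1,\qquad \tilde{\mathcal T}(\cdot|w,a)=\mathrm{proj}(q).$$
Let $w'$ be the window after $(a,o)$. We accept the pair $(w,a)$ if $\|F_{h,a}\hat x(w)\|_\infty\le\eta$. We accept the triple $(w,a,o)$ if
$$\|\hat M_h(a,o)\hat x(w)-q(o)\hat x(w')\|\le\eta.$$

**Pessimistic planning.** A failed check forfeits all remaining reward. With $\hat V_H=0$, define
$$\hat V_{h-1}(w)=\max_a\ \mathbf 1\{(w,a)\text{ accepted}\}\min_{Q\in\mathcal B(\tilde{\mathcal T}(\cdot|w,a))}\sum_oQ(o)\,\mathbf 1\{(w,a,o)\text{ accepted}\}\big(R_h(a,o)+\hat V_h(w')\big).\tag{4}$$

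> **Algorithm 2: Oracle-free robust offline RL**
> 1. Run Algorithm 1 with accuracy $K^{-11}$, and compute $\hat M$ and $F$.
> 2. Solve (3) for every window.
> 3. Evaluate (4), solving each convex minimization to accuracy $\epsilon/(16H)$.
> 4. Output the greedy policy $\hat\pi$.

### 5.2 Theoretical Guarantee

The structural result is that products of PSR operators approach rank one, even along perturbed trajectories.

**Theorem 5.2 (Robust forgetting).** *Suppose Assumptions 3.1 and 5.1 hold. Let every transition of $\theta$ have $\chi^2$ divergence at most $1/(2\ell)$ from the nominal one. Then for every $\pi$ and $s<t$,*
$$\mathbb E_\theta^\pi\Big[\Big(\frac{\|M_{t:s+1}\|}{p_{s,t}}\Big)^{1/4}\Big]\le7\Lambda,\qquad \mathbb E_\theta^\pi\Big[\Big(\frac{\|(I-x_te_1^\top)M_{t:s+1}\|}{p_{s,t}}\Big)^{1/4}\Big]\le3\Lambda\,2^{-\lfloor(t-s)/\ell\rfloor}.$$

Thus a filter started from any bounded vector ends near $x_t$, provided that vector makes the window at least as likely as the true state does. We can now state the main result.

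**Theorem 5.3.** *Suppose Assumptions 3.1, 3.2 and 5.1 hold and $\bar\xi\le1/(2\ell)$. Algorithm 2 uses*
$$N=\mathrm{poly}(d,O,A,H,1/\gamma,1/\iota,1/\mu,1/\epsilon,\log(1/\delta))$$
*trajectories and runs in time*
$$\mathrm{poly}(N)\cdot(OA)^{O\left(m\alpha^{-2}\log\frac{2dHO}{\gamma\mu\epsilon}\right)}.$$
*With probability at least $1-\delta$, simultaneously for all history-dependent policies $\pi$,*
$$V^\pi_{B(\theta^*)}-V^{\hat\pi}_{B(\theta^*)}\le\epsilon\sqrt{C_{\rm rob}(\pi)}.$$

*Proof sketch.* By Theorem 5.2, most trajectories have bounded operator products and nearly rank-one windows, under every policy and every model in $B(\theta^*)$. On such a trajectory, passing the checks implies accurate predictions, so (4) is nearly a lower bound on the robust value. If the data also cover the trajectory, the true states are feasible in (3) and all checks pass. The proofs are in Appendices C and D.

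**Remark 5.4 (Known models).** Taking $\hat M=M$ and $F=0$ gives an $\epsilon$-optimal robust planner for a known model, with no coverage condition. Its logarithmic exponent cannot be removed under the Exponential Time Hypothesis, even for $\xi=0$ and $m=1$ (Golowich et al., 2022a, Theorem 6.4).

**Remark 5.5 (Larger radii).** The bound on $\bar\xi$ is used only in Lemma D.1. For an arbitrary radius, apply that lemma to $\theta^*$ and multiply its probability bound by $C_B$. The conclusion of Theorem 5.3 then holds when the algorithm is run with accuracy $\epsilon/C_B$.

## 6 Conclusion

We showed that well-conditioned PSRs can be estimated from offline data in polynomial time, with certified error under every policy. When observations are informative under every policy, PSRs also forget exponentially fast, and this yields robust offline RL without oracles. Two questions remain open here: whether the $1/\epsilon^2$ rate is attainable in polynomial time, and whether planning is tractable for the trajectory-level ($\mathcal P$-type) uncertainty sets of Huang et al. (2024).

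# Appendices

## A Technical Lemmas

Let $S_h$ be the span of the vectors $\psi(\tau_h)$. For $v=\sum c(\tau_h)\psi(\tau_h)\in S_h$, put $\|v\|_*=\|\nu_c\|_*$. This is well defined, since Assumption 3.1 gives $\nu_c=0$ whenever $v=0$. Note that $\|x_h\|_*=1$.

**Lemma A.1 (Stable operators).** *There are matrices $M_h(a,o)$, vanishing on $S_{h-1}^\perp$, with $\psi(\tau_h)=M_h\psi(\tau_{h-1})$. Let $\omega$ range over the continuations from step $s$ to step $t\ge s$, and let $M_\omega$ be the corresponding product. For all $v\in S_s$ and all $\pi$,*
$$\|v\|_\infty\le\|v\|_*\le\frac{\|v\|_1}{\gamma},\qquad \sum_\omega\pi(\omega)\|M_\omega v\|_*\le\|v\|_*,\qquad \sum_\omega\pi(\omega)\|M_\omega\|\le\Lambda.$$

*Proof.* Each coordinate of $\sum c(\tau_{h-1})\psi(\tau_{h-1},a,o)$ is a sum of values of $\nu_c$. It is therefore a linear function of $\sum c(\tau_{h-1})\psi(\tau_{h-1})$. This defines $M_h(a,o)$ on $S_{h-1}$, and we extend it by zero.

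Playing the actions of a test shows that $\|v\|_\infty\le\|v\|_*$. The bound $\|v\|_*\le\|v\|_1/\gamma$ is Assumption 3.1. For the second claim, follow $\pi$ and then, after each $\omega$, a policy attaining $\|M_\omega v\|_*$.

The third claim is trivial for $t=s$. For $t>s$, take an orthonormal basis $\{v_i\}$ of $S_s$. Then $\|M_\omega\|\le\sqrt d\sum_i\|M_\omega v_i\|_*$ and $\|v_i\|_*\le\sqrt d/\gamma$. The second claim completes the proof. ∎

**Lemma A.2 (Continuity of the robust backup).** *Let $P$ be a nominal transition, $P'$ any distribution, and $v\in[0,1]^O$. Then*
$$\Big|\min_{Q\in\mathcal B(P)}\mathbb E_Qv-\min_{Q\in\mathcal B(P')}\mathbb E_Qv\Big|\le\sqrt{2\|P-P'\|_1/\mu}.$$

*Proof.* We may assume $\|P-P'\|_1<\mu/2$. Let $(P_1,P_2)$ be $(P,P')$ in either order, and let $Q\in\mathcal B(P_1)$. Then $\sum_oQ(o)^2/P_1(o)\le2/\mu$. For $\chi^2$ this follows from the definition of $\mu$, and in the other cases from $P_1\ge\mu/2$.

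Consider the channel that keeps $o$ with probability $\min(1,P_2(o)/P_1(o))$ and otherwise resamples in proportion to $(P_2-P_1)_+$. It maps $P_1$ to $P_2$. By data processing, it maps $Q$ into $\mathcal B(P_2)$. By Cauchy–Schwarz, the mass of $Q$ that it moves is
$$\sum_oQ(o)\Big(1-\frac{P_2(o)}{P_1(o)}\Big)_+\le\sqrt{\frac2\mu\sum_o(P_1(o)-P_2(o))_+}.$$
This bounds the change in $\mathbb E_Qv$. ∎

## B Proof of Theorem 4.1

The entries of $Y_{h,a}f_h^\top$ are bounded by $1/\iota$, and every batch is fresh. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all estimates satisfy
$$\|\hat X_{h,a}-X_{h,a}\|_F\le\lambda/k_0.$$
We work on this event.

We may reserve half of this tolerance for computing $f_h$ to finite precision and rounding $\hat X_{h,a}$. Then (2) is a rational least-squares problem of polynomial bit length, and simulating a path requires $H$ such problems. The running time is therefore polynomial.

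We repeatedly use $\|\Gamma_{h,a}x_{h-1}\|\le\sqrt{2d}$. This holds because block $o$ is $\mathcal T(o|\tau_{h-1},a)$ times a vector in $[0,1]^d$.

**Lemma B.1 (Termination and validity).** *The algorithm reaches a round with no update. Its final matrices satisfy*
$$\|v^o-M_h(a,o)v^{\rm in}\|\le2\Lambda|v|_{h,a}\qquad\text{for all }v,h,a,o.\tag{5}$$

*Proof.* Given $\tau_{h-1}$, the vectors $Y_{h,a}$ and $f_h$ are independent. By (1), the columns of $X_{h,a}$ lie in the range of $\Gamma_{h,a}$, and $\|X_{h,a}\|_F\le\sqrt{2d}$. Hence $\|\hat X_{h,a}\|_F^2\le6d$.

An update multiplies $\det U_{h,a}$ by at least $1+\|U_{h,a}^{-1/2}\hat X_{h,a}\|_F^2\ge2$. After $k$ updates, therefore, $2^k\le(1+6dk/\lambda^2)^n$. So each matrix receives fewer than $k_0$ updates, and $HAk_0$ rounds suffice.

Let $Ev=v^o-M_h(a,o)v^{\rm in}$. Then $E\Gamma_{h,a}=0$ and $\|E\|^2\le2\Lambda^2$. Every stored estimate satisfies $E\hat X=E(\hat X-X)$, so
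$$\|EU_{h,a}E^\top\|\le2\Lambda^2\big(\lambda^2+k_0(\lambda/k_0)^2\big)\le4\Lambda^2\lambda^2.$$
This gives (5). ∎

**Lemma B.2 (Splicing).** *Write $b=b(\tau_{H-1},a_H)$ and $\beta=\epsilon^8/K_0^9$. At termination,*
$$\mathbb E_{\hat\theta}^\rho\, b\le\beta,\qquad\text{and}\qquad \mathbb E_{\hat\theta}^\pi\, b\le\sum_s\mathbb E^\pi|\Gamma_{s,a_s}x_{s-1}|_{s,a_s}\ \text{ for all }\pi.$$

*Proof.* On every path, the vectors
$$v_s^*=\Gamma_{s,a_s}\psi(\tau_{s-1})/\hat{\mathcal P}(\tau_{s-1})$$
are feasible in (2). Hence $b\le\sum_s|v^*_s|_{s,a_s}$. On taking $\mathbb E^\pi_{\hat\theta}$, the denominator cancels the model's probability of the prefix. This gives the second claim.

The minimizer $\hat v$ is the point of least norm in an affine subspace, so it is orthogonal to $v^*-\hat v$ in the inner product of (2). Dividing this identity by $b>0$ gives
$$b=\lambda\sum_sf_s^\top U_{s,a_s}^{-1/2}v_s^*.$$
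Let $\bar f_s(\tau,a)$ be the mean of $f_s$ when the path is completed from $(\tau,a)$ using $\hat\theta$ and $\rho$. The same cancellation, followed by (1), gives
$$\mathbb E_{\hat\theta}^\rho\, b=\lambda\sum_{s,a}\mathbb E^\rho\big[\rho(a|\tau_{s-1})\,\bar f_s(\tau_{s-1},a)^\top U_{s,a}^{-1/2}\Gamma_{s,a}x_{s-1}\big]=\lambda\sum_{s,a}\mathrm{tr}\big(U_{s,a}^{-1/2}X_{s,a}\big).$$
At termination, $\|U_{s,a}^{-1/2}X_{s,a}\|_F\le2$. Each trace is thus at most $2n$, and $2HAn\lambda=\beta$. ∎

For a threshold $r\ge\lambda$, call the pair $(\tau_{t-1},a_t)$ *good* if $b(\tau_{t-1},a_t)\le r$. In that case, call each history $(\tau_{t-1},a_t,o)$ good as well. Restricting a feasible solution of (2) shows that prefixes of good pairs are good.

**Lemma B.3 (Accuracy on good histories).** *For every $\pi$ and $t$,*
$$\mathcal E_t:=\sum_{\tau_t\text{ good}}\pi(\tau_t)\,|\hat{\mathcal P}(\tau_t)-\mathcal P(\tau_t)|\le K_0r/2.$$

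*Proof.* Define $W(\tau_t)=\sum_{s=1}^t\hat{\mathcal P}(\tau_{s-1})\|M_{t:s+1}\|$. Since $\sum_{\tau_s}\pi(\tau_s)\hat{\mathcal P}(\tau_{s-1})=O$, Lemma A.1 gives
$$\sum_{\tau_t}\pi(\tau_t)W(\tau_t)\le HO\Lambda.\tag{6}$$

Fix a good $\tau_t$ and its minimizer $\hat v$. Set $\phi_0=e_1$ and $\phi_s=\hat{\mathcal P}(\tau_{s-1})\hat v_s^{o_s}$. The constraints in (2) give $\phi_{s-1}=\hat{\mathcal P}(\tau_{s-1})\hat v_s^{\rm in}$. By (5),
$$\|\phi_s-M_s\phi_{s-1}\|\le2\Lambda r\,\hat{\mathcal P}(\tau_{s-1}).$$
Telescoping yields
$$\|\hat{\mathcal P}(\tau_{t-1})\hat v_t^{o_t}-\psi(\tau_t)\|\le2\Lambda rW(\tau_t),\qquad \|\hat{\mathcal P}(\tau_{t-1})\hat v_t^{\rm in}-\psi(\tau_{t-1})\|\le2\Lambda rW(\tau_{t-1}).\tag{7}$$

For a good pair, abbreviate the two prefix probabilities by $\hat P,P$ and the two transitions by $\hat T,T$. If $P=0$, let $T$ be any distribution. Put $e=\|\hat Pq-PT\|_1$. By the definition of $\hat T$, we have $\|\hat T-q\|_1\le\|T-q\|_1+\lambda$. Therefore
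$$\|\hat P\hat T-PT\|_1\le e+\hat P\|T-q\|_1+\lambda\hat P\le2e+|\hat P-P|+\lambda\hat P.$$
Multiply by the policy's probability and sum over good pairs. By (6) and (7),
$$\mathcal E_t\le\mathcal E_{t-1}+4\Lambda^2HOr+\lambda.$$
Since $\mathcal E_0=0$ and $\lambda\le r$, the claim follows. ∎

**Lemma B.4 (The stored moments cover the data).** *For every $t$,*
$$\mathbb E^\rho|\Gamma_{t,a_t}x_{t-1}|_{t,a_t}^2\le4d\epsilon^4/K_0^4.$$

*Proof.* We first bound the first moment. On a good pair,
$$|\Gamma_{t,a_t}\psi(\tau_{t-1})|_{t,a_t}\le r\hat{\mathcal P}(\tau_{t-1})+\|\Gamma_{t,a_t}\psi(\tau_{t-1})-\hat{\mathcal P}(\tau_{t-1})\hat v_t\|.$$
By (6) and (7), good pairs contribute at most $r+4\Lambda^2HOr\le K_0r/2$.

By Lemma B.2, the other pairs have probability at most $\beta/r$ under $\mathbb D^\rho_{\hat\theta}$. By Lemma B.3, their probability under $\mathbb D^\rho$ is at most $\beta/r+K_0r/2$.

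The integrand is at most $\sqrt{2d}$. So the first moment is at most $\sqrt{2d}\,(\beta/r+K_0r)$, and the second is at most $2d(\beta/r+K_0r)$. Take $r=\epsilon^4/K_0^5\ge\lambda$. ∎

**Proof of part (i).** Apply Lemma B.3 with $r=\epsilon/K_0$ to get
$$\|\mathbb D^\pi_{\hat\theta}-\mathbb D^\pi\|_1=2\sum_{\tau_H}\pi(\tau_H)\big(\hat{\mathcal P}(\tau_H)-\mathcal P(\tau_H)\big)_+\le\epsilon+2\,\mathrm{cert}(\pi).$$
The map $x\mapsto|\Gamma_{h,a}x|_{h,a}^2$ is a positive semidefinite quadratic form, so the definition of $C(\pi)$ applies to it. Lemmas B.2 and B.4 give
$$\mathbb E^\pi_{\hat\theta}\,b\le2H\sqrt{dC(\pi)}\,\epsilon^2/K_0^2.$$
Markov's inequality now gives $\mathrm{cert}(\pi)\le\epsilon\sqrt{C(\pi)}$.

**Proof of part (ii).** Let $v(x)$ minimize $|v|_{h,a}$ subject to $v^{\rm in}=x$. This is linear in $x$. Define $\hat M_h(a,o)x=v(x)^o$ and $\sigma(x)=2\Lambda|v(x)|_{h,a}$. By (5) and minimality,
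$$\|(\hat M_h(a,o)-M_h(a,o))x\|\le\sigma(x)\le2\Lambda|\Gamma_{h,a}x|_{h,a}.$$
An $LDL^\top$ factorization gives $\sigma(x)^2=\sum_{i\le d}c_i(l_i^\top x)^2$. Let $F_{h,a}$ have rows $r_il_i^\top$, with rational $r_i\in[\sqrt{dc_i},2\sqrt{dc_i}]$. Then
$$\sigma(x)\le\|F_{h,a}x\|_\infty\le\|F_{h,a}x\|\le4\sqrt d\,\Lambda\,|\Gamma_{h,a}x|_{h,a}.$$
Since $\|\Gamma_{h,a}\|\le2\Lambda$ by Lemma A.1, we get $\|F_{h,a}\|\le D$. Finally, Lemma B.4 gives
$$\mathbb E^\rho\|F_{h,a_h}x_{h-1}\|^2\le64d^2\Lambda^2\epsilon^4/K_0^4\le\epsilon^2.\qquad∎$$

## C Proof of Theorem 5.2

Fix $\pi$, a history $\tau_s$ of positive probability, and $v\in S_s$. All expectations are conditional on $\tau_s$. For $t\ge s$, define
$$y_t=M_{t:s+1}v/p_{s,t},\qquad g_t=[y_t]_1,\qquad z_t=y_t-g_tx_t,\qquad u_t=\|z_t\|_*.$$
The vector $z_t$ has mass zero. For $t'\ge t$,
$$M_{t':t+1}z_t/p_{t,t'}=z_{t'}+(g_{t'}-g_t)x_{t'}.\tag{8}$$
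The first coordinate of this vector is $g_{t'}-g_t$. Its $*$-norm is therefore at least $|g_{t'}-g_t|$, and by the triangle inequality it is at least $u_{t'}/2$. Lemma A.1 gives, under the nominal model,
$$\mathbb E^\pi\big[|g_{t'}-g_t|\ \big|\ \tau_t\big]\le u_t,\qquad \mathbb E^\pi[u_{t'}\,|\,\tau_t]\le2u_t.\tag{9}$$

**Lemma C.1 (Contraction over one block).** *If $s+\ell\le H$, then $\mathbb E^\pi\sqrt{u_{s+\ell}}\le\frac18\sqrt{u_s}$.*

*Proof.* If $u_s=0$, use (9). Otherwise, replacing $v$ by $z_s/u_s$ reduces the claim to the case $g_s=0$ and $u_s=1$.

We may assume that $M_\omega v=0$ for every continuation $\omega$ of nominal probability zero. To see this, start the process from $(1-\zeta)x_s+\zeta\bar x$, where $\bar x$ averages all predictive states at step $s$. This mixture is a valid process with the required property, and (8) and (9) hold for it. As $\zeta\downarrow0$, every term of the original expectation is the limit of the corresponding term for the mixture, and all additional terms are nonnegative.

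Let $k=\ell/m$ and $G_j=g_{s+jm}$. Under this assumption, $(G_j)_{j\le k}$ is a martingale with $G_0=0$ and $\mathbb E^\pi|G_j|\le1$. Put
$$\Delta_j=\mathbb E^\pi\big[|G_{j+1}-G_j|\ \big|\ \tau_{s+jm}\big]=\sum_{|\omega|=m}\pi(\omega|\tau_{s+jm})\,\big|[M_\omega z_{s+jm}]_1\big|.$$
By (8), Lemma A.1 and Assumption 5.1, for every $j<k$,
$$\mathbb E^\pi[u_{s+\ell}\,|\,\tau_{s+jm}]\le2\sum_{|\omega|=m}\pi(\omega|\tau_{s+jm})\|M_\omega z_{s+jm}\|_*\le2\Delta_j/\alpha.\tag{10}$$

It remains to find an index at which $\Delta_j$ is usually small. Let $\Phi_r(x)=x^2$ for $|x|\le r$ and $\Phi_r(x)=2r|x|-r^2$ otherwise. Put $J=2^{10}$ and $c=2^{-9}\alpha$. For $|x|\le J$, comparison of second derivatives gives
$$\Phi_{2J}(x+y)-\Phi_{2J}(x)-\Phi_{2J}'(x)y\ge\Phi_J(y).$$
By Jensen's inequality, the conditional expected increment of $\Phi_{2J}(G_j)$ is always nonnegative. It is at least $c^2$ when $|G_j|\le J$ and $\Delta_j>c$.

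Since $\mathbb E^\pi\Phi_{2J}(G_k)\le4J$, some $j<k$ has $\Pr(|G_j|\le J,\ \Delta_j>c)\le4J/(kc^2)$. For this $j$, Markov's inequality gives
$$\Pr(\Delta_j>c)\le\frac1J+\frac{4J}{kc^2}\le2^{-9}.$$
On $\{\Delta_j\le c\}$ use (10). On its complement use Cauchy–Schwarz and $\mathbb E^\pi u_{s+\ell}\le2$. Then
$$\mathbb E^\pi\sqrt{u_{s+\ell}}\le\sqrt{2c/\alpha}+\sqrt{2\cdot2^{-9}}=\tfrac18.\qquad∎$$

**Passing to the perturbed model.** Over at most $\ell$ steps, the likelihood ratio of $\theta$ to $\theta^*$ has conditional second moment at most $(1+\frac1{2\ell})^\ell\le2$. Hence any $X\ge0$ determined by those steps satisfies, conditionally on the earlier history,
$$\mathbb E_\theta^\pi X^{1/4}\le\big(2\,\mathbb E^\pi X^{1/2}\big)^{1/2}.$$
By Lemma C.1, each full block multiplies $\mathbb E_\theta^\pi u^{1/4}$ by at most $1/2$. By (9), a final partial block multiplies it by at most $2$. Thus
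$$\mathbb E_\theta^\pi u_t^{1/4}\le2\cdot2^{-\lfloor(t-s)/\ell\rfloor}u_s^{1/4}\le3\cdot2^{-\lfloor(t-s)/\ell\rfloor}\|v\|_*^{1/4},$$
where we used $u_s\le2\|v\|_*$.

Again by (9), the absolute change of $g$ during block $j=0,1,\dots$ has expected fourth root at most $\sqrt2\,2^{-j}u_s^{1/4}$. Fourth roots are subadditive and $\|y_t\|_*\le|g_t|+u_t$. Therefore
$$\mathbb E_\theta^\pi\|y_t\|_*^{1/4}\le|g_s|^{1/4}+(2\sqrt2+2)u_s^{1/4}\le7\|v\|_*^{1/4}.$$

Finally, $z_t=(I-x_te_1^\top)y_t$. Sum both bounds over an orthonormal basis of $S_s$, as in Lemma A.1. This costs a factor $d(d/\gamma)^{1/4}\le\Lambda$ and proves the theorem. ∎

## D Proof of Theorem 5.3

We work on the event of Theorem 4.1. There are at most $(H+1)(OA)^L$ windows, and each requires polynomial time. This gives the stated complexity.

Call a trajectory *regular* if the following conditions hold.

- **(R1)** $\|M_{t:s+1}\|\le Kp_{s,t}$ for all $s\le t$.
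- **(R2)** $p_{t-1,t}\ge1/K$ for all $t$.
- **(R3)** $\|(I-x_te_1^\top)M_{t:s+1}\|\le\kappa p_{s,t}$ for all $t\ge1$ and $s=\max(0,t-L)$.

**Lemma D.1.** *For all $\pi$ and $\theta\in B(\theta^*)$, a trajectory from $\mathbb D^\pi_\theta$ is regular with probability at least $1-\epsilon/4$.*

*Proof.* By Theorem 5.2 and Markov's inequality, (R1) fails with probability at most $7H^2\Lambda K^{-1/4}$.

At each step, the observations violating (R2) have nominal probability at most $O/K$. By Cauchy–Schwarz, (R2) fails under $\theta$ with probability at most $H\sqrt{2O/K}$.

When $s=0$, (R3) holds because $M_{t:1}=\psi(\tau_t)e_1^\top$. For the other windows, Theorem 5.2 bounds the total failure probability by $3H\Lambda K^{-3}\kappa^{-1/4}=3H\Lambda K^{-1/2}$.

Each of the three bounds is at most $\epsilon/16$. ∎

Along a trajectory, write $\hat x_t=\hat x(w_t)$ and $q_t=[\hat M_t\hat x_{t-1}]_1$. Call step $t$ *accurate* if
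$$\|\tilde{\mathcal T}(\cdot|w_{t-1},a_t)-\mathcal T(\cdot|\tau_{t-1},a_t)\|_1\le1/K.$$

**Lemma D.2 (Accepted predictions are accurate).** *On a regular trajectory, suppose all checks before step $t$ pass and $(w_{t-1},a_t)$ is accepted. Then step $t$ is accurate.*

*Proof.* For $i<t$, the two checks and Theorem 4.1(ii) give $\|q_i\hat x_i-M_i\hat x_{i-1}\|\le2\eta$. Put $r_j=q_1\cdots q_j/\mathcal P(\tau_j)$, with $r_0=1$. Telescoping gives, for $j<t$,
$$r_j\hat x_j-x_j=\sum_{i\le j}r_{i-1}\,\frac{M_{j:i+1}(q_i\hat x_i-M_i\hat x_{i-1})}{p_{i-1,i}\,p_{i,j}}.$$
The first coordinate of the left side is $r_j-1$. Induction using (R1) and (R2) shows that $|r_j|\le2$ and
$$|r_j-1|\le\|r_j\hat x_j-x_j\|\le4HK^2\eta\le\tfrac12.$$
It follows that $\|\hat x_{t-1}-x_{t-1}\|\le16\sqrt d\,HK^2\eta\le K^3\eta$. Hence, for every $o$,
$$|q(o)-\mathcal T(o|\tau_{t-1},a_t)|\le\eta+\Lambda K^3\eta.$$
Projection at most doubles the $\ell_1$ error. The final error is at most $4O\Lambda K^3\eta\le1/K$. ∎

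**Lemma D.3 (Covered trajectories are accepted).** *On a regular trajectory with $\|F_{h,a_h}x_{h-1}\|_\infty\le\kappa$ for all $h$, every check passes.*

*Proof.* Fix a window $w_t$ with $t\ge1$. By Theorem 4.1(ii), the vectors $p_{s,j}x_j$ are feasible in (3). Let $\phi$ be the optimizer and $y_j=\phi_j/p_{s,j}$. Then $[y_t]_1\ge1$.

The constraints give $\|\phi_j-M_j\phi_{j-1}\|\le2\sqrt d\,\kappa\|\phi_{j-1}\|$. By telescoping, (R1) and (R2),
$$\Big\|y_j-\frac{M_{j:s+1}\phi_s}{p_{s,j}}\Big\|\le2\sqrt d\,\kappa K^2\sum_{s\le i<j}\|y_i\|.$$
Induction gives $\|y_j\|\le2K\sqrt d$, so the right side is at most $4dHK^3\kappa$. Apply $I-x_te_1^\top$, whose norm is at most $2\sqrt d$, and use (R3):
$$\|y_t-[y_t]_1x_t\|\le\sqrt d\,\kappa+8d^{3/2}HK^3\kappa\le K^4\kappa.$$
Dividing by $[y_t]_1\ge1$ gives $\|\hat x_t-x_t\|\le K^4\kappa$. This also holds at $t=0$.

The first check now passes, since
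$$\|F_{t,a_t}\hat x_{t-1}\|_\infty\le2DK^4\kappa\le\eta.$$
We also have $\|\hat M_t\hat x_{t-1}-p_{t-1,t}x_t\|\le3DK^4\kappa$, and the same bound holds for $|q_t-p_{t-1,t}|$. Since $\|\hat x_t\|\le2\sqrt d$,
$$\|\hat M_t\hat x_{t-1}-q_t\hat x_t\|\le10\sqrt d\,DK^4\kappa\le\eta.$$
So the second check passes too. ∎

**Comparison of values.** Write $V^\pi=V^\pi_{B(\theta^*)}$. Define $\hat V^\pi$ on full histories by recursion (4), with the maximum over actions replaced by an average under $\pi$. Monotonicity of the recursion and the numerical tolerance give
$$\hat V^\pi\le\hat V^{\hat\pi}+\epsilon/8\qquad\text{for all }\pi.\tag{11}$$

The set $B(\theta^*)$ constrains each history-action pair separately, so $V^\pi$ obeys the robust Bellman equation on histories. At a history-action pair, let $v(o)$ and $\hat v(o)$ be the reward plus continuation value in the true and estimated recursions. Here $\hat v(o)=0$ if the triple is rejected. At an accurate step, Lemma A.2 lets us replace the estimated ball by the true one at a cost of at most $\sqrt{2/(K\mu)}\le\epsilon/(8H)$.

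*Pessimism.* Define $\theta\in B(\theta^*)$ by choosing, at every pair, a minimizer $Q$ of $\mathbb E_Qv$ over the true ball. At an accepted and accurate pair, the estimated backup exceeds the true one by at most $\mathbb E_Q[\hat v-v]+\epsilon/(8H)$.

Unroll this inequality until the first rejection or inaccurate step. A rejection contributes at most zero, because rewards are nonnegative. An accepted but inaccurate step contributes at most one, and by Lemma D.2 it occurs only on irregular trajectories. Lemma D.1 gives
$$\hat V^\pi-V^\pi\le\epsilon/8+\epsilon/4\qquad\text{for all }\pi.\tag{12}$$

*Loss from pessimism.* Now define $\theta\in B(\theta^*)$ by choosing a minimizer $Q$ of $\mathbb E_Q\hat v$ over the true ball. At an accepted and accurate pair, the true backup exceeds the estimated one by at most $\mathbb E_Q[v-\hat v]+\epsilon/(8H)$. Hence $V^\pi-\hat V^\pi$ is at most $\epsilon/8$ plus the probability, under $\mathbb D_\theta^\pi$, of a rejection or an inaccurate step.

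By Lemmas D.2 and D.3, this event requires an irregular trajectory or a step with $\|F_{h,a_h}x_{h-1}\|>\kappa$. Theorem 4.1(ii) and the definition of $C_{\rm rob}$ give
$$\mathbb E_\theta^\pi\|F_{h,a_h}x_{h-1}\|\le K^{-11}\sqrt{C_{\rm rob}(\pi)}.$$
By Markov's inequality and Lemma D.1,
$$V^\pi-\hat V^\pi\le\epsilon/8+\epsilon/4+(H/K)\sqrt{C_{\rm rob}(\pi)}.\tag{13}$$

Add (11), (13), and (12) applied to $\hat\pi$. Since $H/K\le\epsilon/8$ and $C_{\rm rob}(\pi)\ge1$,
$$V^\pi-V^{\hat\pi}\le\frac{7\epsilon}8+\frac\epsilon8\sqrt{C_{\rm rob}(\pi)}\le\epsilon\sqrt{C_{\rm rob}(\pi)}.\qquad∎$$
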